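# Safe Use of Instruments and the Minimax Optimality of the PULSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-uncorrelated least squares estimator (PULSE) departs from ordinary least squares (OLS) only as far as the Anderson–Rubin test requires. We ask whether this makes instruments safe to use, in the sense that the mean squared error never exceeds that of OLS by much, and whether any other estimator is safe at a lower price. In Gaussian models with $d$ regressors, $q$ instruments and an arbitrary first stage, we determine the smallest possible price. For a tolerance $e^{-L}$, and in units of the usual two-stage least squares variance, it is of order $d+L+\sqrt{q(d+L)}$. For fixed dimensions it is $(2+o(1))L$. PULSE attains both the order and the constant, with a safeguard in over-identified models. Every K-class estimator with fixed parameter pays at least order $e^{L}$. The proofs use a representation of PULSE as the minimizer of a maximum of two convex losses. This representation also settles the existence of moments. In particular, the unguarded over-identified PULSE has a finite variance but no third moment.

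**Keywords:** Instrumental variables, weak instruments, distributional robustness, minimax risk

## 1 Introduction

An analyst holding instruments of unknown strength faces a choice. OLS ignores the instruments and is biased by confounding. Two-stage least squares (TSLS) removes this bias asymptotically, but can be far worse than OLS when the instruments are weak.

The PULSE (Jakobsen, 2021, Chapter 2; Jakobsen and Peters, 2022) returns the best predicting coefficient among those that the instruments do not reject. It is consistent, and it does well in simulations with weak instruments and weak confounding. Beyond that, little is known. The robustness theorem in those works covers only K-class estimators with fixed parameter, and the existence of second moments is left open.

The definition of PULSE suggests a question. Call an estimator *safe* if its mean squared error is never much larger than that of OLS, whatever the confounding and however weak the instruments. How much of the information in the instruments can a safe estimator use? We answer this question and show that PULSE is an optimal safe estimator.

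### 1.1 Related Work

Moments of K-class and Fuller estimators are studied by Fuller (1977), Kinal (1980) and Chao et al. (2012). Xia et al. (2024) give non-asymptotic bounds for the standard instrumental variable estimator, which deteriorate with instrument strength. Hansen (2017) and Cheng et al. (2019) combine a consistent estimator with a possibly biased one. They compare the result with the consistent estimator, asymptotically and under strong identification.

The closest optimality results concern a normal mean. Bickel (1983) studies minimax estimation subject to doing well at one point. Donoho and Johnstone (1994) obtain the constant $2\log n$ for soft thresholding, and Armstrong et al. (2025) use soft thresholding to combine two jointly normal estimators. Our two-point lower bound follows this tradition (see also Brown and Low, 1996). With weak instruments, however, TSLS is not approximately normal and need not have a mean, so their upper bounds do not apply.

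The scale $\sqrt q$ is the known consistency threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The scale $\sqrt{qd}$ appears in singular subspace estimation (Cai and Zhang, 2018), from which we borrow the use of a Gaussian prior on the nuisance matrix.

Our convex representation is an instance of the reformulation of generalized trust region problems by Jiang and Li (2019). A related conic relaxation underlies the estimator of Gautier and Tsybakov (2011). We give a short direct proof. To our knowledge, its statistical consequences below are new.

### 1.2 Summary and Contributions

Section 2 writes PULSE as the minimizer of a convex worst-case loss. This gives a comparison with OLS that holds sample by sample, and it determines which moments exist.

Section 3 contains the main result. We bound the risk of PULSE in finite samples, uniformly over all first stages and with constants that do not depend on the dimensions. We then prove matching lower bounds for all safe estimators. The results cover under-, just- and over-identified setups, with instruments of mixed strength.

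## 2 A Minimax Representation of the PULSE

Proofs of the results in this section are in Appendix A.

### 2.1 Setup and Assumptions

A *model* $P$ consists of a centered Gaussian law of $(Y,Z,A)\in\mathbb R\times\mathbb R^d\times\mathbb R^q$ with nonsingular covariance, together with a coefficient $\alpha_0$ such that $U=Y-Z^\top\alpha_0$ is independent of $A$. Nothing is assumed about $E[AZ^\top]$, which may even vanish. Write $\|x\|_M^2=x^\top Mx$ and

$$\sigma^2=E[U^2],\qquad \Sigma=E[ZZ^\top],\qquad \Gamma=E[ZA^\top]E[AA^\top]^{-1}E[AZ^\top].$$

The population losses are $l_{\rm OLS}(\alpha)=E[(Y-Z^\top\alpha)^2]$ and $l_{\rm IV}(\alpha)=\|\alpha-\alpha_0\|_\Gamma^2$. In a linear structural equation model, the worst-case prediction error under interventions $\mathrm{do}(A:=v)$ with $E[vv^\top]\preceq(1+\lambda)E[AA^\top]$ equals

$$l_{\rm OLS}(\alpha)+\lambda\, l_{\rm IV}(\alpha) \tag{1}$$

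(Rothenhäusler et al., 2021, Theorem 1).

We observe $n\ge d+q+1$ independent copies, stored in the rows of $\mathbf Y,\mathbf Z,\mathbf A$. Let $P_{\mathbf A}$ project onto the column space of $\mathbf A$, and put

$$l^n_{\rm OLS}(\alpha)=\tfrac1n\|\mathbf Y-\mathbf Z\alpha\|^2,\quad l^n_{\rm IV}(\alpha)=\tfrac1n\|P_{\mathbf A}(\mathbf Y-\mathbf Z\alpha)\|^2,\quad T_n=n\,\frac{l^n_{\rm IV}}{l^n_{\rm OLS}},\quad J=\inf_\alpha T_n(\alpha).$$

Also let $\|\delta\|_n^2=\|\mathbf Z\delta\|^2/n$. For a threshold $t$, consider

$$\hat\alpha(t)=\operatorname*{arg\,min}_\alpha\ \{l^n_{\rm OLS}(\alpha):T_n(\alpha)\le t\}. \tag{2}$$

The PULSE is $\hat\alpha(Q)$, where $\Pr(\chi^2_q>Q)=p_{\min}$. We assume $q<Q<n$ throughout.

If $q>d$, the feasible set can be empty, and Jakobsen and Peters then substitute another estimator. We instead use the safeguard

$$\hat\alpha=\hat\alpha(\bar Q),\qquad \bar Q=\max\{Q,\ J+\sqrt q\}.$$

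If $q\le d$, then $J=0$ almost surely and $\hat\alpha$ is exactly the PULSE. If $q>d$, the two can differ only when $T_n(\alpha_0)>Q-\sqrt q$.

**Assumption 1.** The matrix $[\mathbf Y\ \mathbf Z]$ has full column rank, and the infimum $J$ is attained.

This holds almost surely in every model (Appendix A). Section 2.2 needs no other assumption on the data.

### 2.2 The Representation

**Theorem 1 (Minimax representation).** *Let $0\le s\le J$, $t>s$ and $h_s=n\,l^n_{\rm IV}-s\,l^n_{\rm OLS}$. Suppose that every minimizer of $h_s$ satisfies $T_n\le t$. Then (2) has a unique solution, and it is the unique minimizer of the convex function*

$$F(\alpha)=\max\Big\{l^n_{\rm OLS}(\alpha),\ \frac{h_s(\alpha)}{t-s}\Big\}.$$

The hypothesis always holds for $s=J$. It holds for $s=0$ whenever TSLS is accepted, and then

$$\hat\alpha(Q)=\operatorname*{arg\,min}_\alpha\ \sup_{\lambda\ge0}\ \frac{l^n_{\rm OLS}(\alpha)+\lambda\, l^n_{\rm IV}(\alpha)}{1+\lambda Q/n}.$$

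By (1), PULSE therefore minimizes an empirical worst-case risk over interventions of all strengths, with strength $\lambda$ discounted by $1+\lambda Q/n$.

**Corollary 1 (Comparison with OLS).** *For any $\alpha\in\mathbb R^d$, define $\theta\ge0$ by $\theta^2=(T_n(\alpha)-J)/(\bar Q-J)$. Then*

$$l^n_{\rm OLS}(\hat\alpha)\le\max\{1,\theta^2\}\,l^n_{\rm OLS}(\alpha), \tag{3}$$

$$\|\hat\alpha-\alpha\|_n\le(1+\min\{\theta,1\})\,\|\hat\alpha_{\rm OLS}-\alpha\|_n+\sqrt{(\theta^2-1)_+\,l^n_{\rm OLS}(\alpha)}. \tag{4}$$

Thus, whenever the test accepts the causal coefficient, the error of PULSE is at most twice that of OLS. The factor approaches one if the causal coefficient is accepted by a wide margin.

### 2.3 Existence of Moments

In our models, OLS has moments of exactly the orders $k<n-d+1$.

**Theorem 2 (Moments).** *Fix a model and a sample size.*

*(a) The estimator $\hat\alpha$ has finite moments of all orders $k<n-d+1$. So does $\hat\alpha(Q)$ restricted to the event that TSLS is accepted.*

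*(b) If $q>d$, there are $c_1,c_2>0$ such that, for all large $t$,*

$$c_1t^{-3}\le \Pr\big(J<Q,\ \|\hat\alpha(Q)\|>t\big)\le c_2t^{-3}.$$

By (a), the estimator used in the simulations of Jakobsen and Peters has a finite mean squared error whenever its substitute estimator does. By (b), the unguarded solution of (2) has a variance but no third moment.

## 3 Safety and Optimality of the PULSE

We assess an estimator $\tilde\alpha$ by

$$R_P(\tilde\alpha)=\frac{E_P\|\tilde\alpha-\alpha_0\|_\Sigma^2}{\sigma^2},\qquad S(\tilde\alpha)=\sup_P\frac{n\,E_P\|\tilde\alpha-\alpha_0\|_\Gamma^2}{\sigma^2}.$$

The first is the standardized mean squared error. If $r$ is the multiple correlation between $U$ and $Z$, then

$$R_P(\hat\alpha_{\rm OLS})=r^2+(1-r^2)\frac{d}{n-d-1}. \tag{5}$$

The second measures how well the instruments are used. When $\Gamma$ is invertible, the mean squared error matrix of $\tilde\alpha$ is at most $S(\tilde\alpha)$ times the usual TSLS variance $\sigma^2(n\Gamma)^{-1}$. By (1), $\sigma^2S(\tilde\alpha)/n$ also bounds the rate at which the expected worst-case prediction error grows with the intervention strength.

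**Definition 1 (Safety).** An estimator is *$(K,\varepsilon)$-safe* if $R_P(\tilde\alpha)\le K\,R_P(\hat\alpha_{\rm OLS})+\varepsilon$ for every model $P$. The *price of safety* $S^*$ is the infimum of $S(\tilde\alpha)$ over all such estimators.

Proofs of the results in this section are in Appendix C.

### 3.1 Finite Sample Risk Bounds

**Theorem 3 (Risk of the PULSE).** *There is an absolute constant $C$ with the following property. Let $n\ge C(d+q)$ and $\omega=\min\{1,(\sqrt{qd}+d)/(Q-q)\}$. Then, for every model $P$,*

$$\sqrt{R_P(\hat\alpha)}\le\Big(1+C\sqrt\omega+C\sqrt{d/n}\Big)\sqrt{R_P(\hat\alpha_{\rm OLS})}+C\sqrt{p_{\min}}, \tag{6}$$

$$E_P\,l_{\rm OLS}(\hat\alpha)\le\sigma^2\Big(1+C\sqrt{d/n}+Cp_{\min}\Big), \tag{7}$$

$$S(\hat\alpha)\le\frac n{n-q}\Big(Q-q+C\sqrt{Qd}+Cd\Big). \tag{8}$$

The level $p_{\min}$ thus controls the additive excess risk over OLS. By (1) and (7), for all $\lambda\ge0$ the expected worst-case prediction error of $\hat\alpha$ is at most

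$$\sigma^2\big(1+C\sqrt{d/n}+Cp_{\min}+\lambda S(\hat\alpha)/n\big).$$

This is a finite sample robustness guarantee for the data-driven estimator.

### 3.2 The Price of Safety

**Theorem 4 (Optimality of the PULSE).** *For each $K>1$ there are constants $a_K,c_K,C_K>0$ with the following property. Let $n\ge C_K(d+q)$ and $0\le\varepsilon\le1/C_K$, and put*

$$L=\log\frac1{\max\{\varepsilon,d/n\}},\qquad x=L+a_Kd,\qquad Q=q+2\sqrt{qx}+2x.$$

*(a) The estimator $\hat\alpha$ is $(K,\varepsilon)$-safe, and*

$$c_K\Big(d+L+\sqrt{q(d+L)}\Big)\le S^*\le S(\hat\alpha)\le C_K\Big(d+L+\sqrt{q(d+L)}\Big).$$

*(b) If $K$ is fixed and $L/(d+q)\to\infty$, then both $S^*$ and $S(\hat\alpha)$ equal $(2+o(1))L$.*

*(c) Every $(K,\varepsilon)$-safe estimator that is linear in $\mathbf Y$ given $(\mathbf Z,\mathbf A)$ has $S\ge c_Ke^{L}$.*

Part (c) covers K-class estimators with fixed parameter, anchor regression, and fixed combinations of OLS and TSLS. Choosing the parameter by a test is exponentially better.

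**Corollary 2 (Fixed dimensions).** *Fix $d$ and $q$. Let $n\to\infty$, with $np_{\min}\to0$ and $\log(1/p_{\min})\sim\log n$.*

*(a) We have*

$$\limsup_n\ \sup_P\frac{R_P(\hat\alpha)}{R_P(\hat\alpha_{\rm OLS})}\le1\qquad\text{and}\qquad S(\hat\alpha)\le(2+o(1))\log n.$$

*(b) Every sequence of estimators whose worst-case risk ratio to OLS stays bounded has $S\ge(2-o(1))\log n$.*

*(c) In every fixed model, $\hat\alpha$ converges in mean square to $\alpha^*=\operatorname{arg\,min}\{l_{\rm OLS}(\alpha):l_{\rm IV}(\alpha)=0\}$.*

Asymptotically, then, PULSE never loses to OLS, and no estimator with this property has a smaller $S$. Part (c) gives, for vanishing levels and without a rank condition, the under-identified consistency anticipated by Jakobsen (2021).

## 4 Summary and Future Work

We have determined the price of using instruments without risking a loss to least squares, and have shown that PULSE pays no more than this price.

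The representation and the comparison with OLS are distribution-free, but the risk bounds use Gaussianity. An extension to heteroskedastic errors would presumably need a different test. We have identified the exact constant only when $L\gg d+q$, and we do not know whether PULSE has the best constant when $d$ or $q$ dominates.

## Appendix A: Proofs of Results in Section 2

**Proof of Theorem 1.** Since $s\le J$, the quadratic polynomial $h_s$ is nonnegative and hence convex. So $F$ is convex, and it is coercive because $\mathbf Z$ has full column rank. Moreover, $F(\alpha)=l^n_{\rm OLS}(\alpha)$ if and only if $T_n(\alpha)\le t$.

Let $\bar\alpha$ minimize $F$. If $T_n(\bar\alpha)>t$, then $F=h_s/(t-s)$ near $\bar\alpha$. Thus $\bar\alpha$ minimizes $h_s$ locally and hence globally, contrary to the hypothesis.

All minimizers of $F$ are therefore feasible in (2), and the two problems have the same solutions. The solution set is convex, and the strictly convex function $l^n_{\rm OLS}$ is constant on it. So it is a single point. $\square$

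**Proof of Corollary 1.** Apply Theorem 1 with $s=J$ and $t=\bar Q$, and put $\ell=l^n_{\rm OLS}(\hat\alpha)=\min F$. Inequality (3) states that $\ell\le F(\alpha)$.

The set $\mathcal E=\{h_J\le(\bar Q-J)\ell\}$ is closed and convex and contains $\hat\alpha$. Any point of $\mathcal E$ with $l^n_{\rm OLS}\le\ell$ minimizes $F$ and so equals $\hat\alpha$. Hence $\hat\alpha$ is the $\|\cdot\|_n$-projection of $\hat\alpha_{\rm OLS}$ onto $\mathcal E$.

Let $D=\|\hat\alpha_{\rm OLS}-\alpha\|_n$. If $\alpha\in\mathcal E$, then $\|\hat\alpha-\alpha\|_n\le D$, which implies (4). Otherwise $\ell<\theta^2l^n_{\rm OLS}(\alpha)$. Since $l^n_{\rm OLS}(\hat\alpha_{\rm OLS})=l^n_{\rm OLS}(\alpha)-D^2$, we get

$$\|\hat\alpha-\hat\alpha_{\rm OLS}\|_n^2\le D^2+(\theta^2-1)\,l^n_{\rm OLS}(\alpha).$$

For $\theta\le1$, the right-hand side is at most $\theta^2D^2$, because $l^n_{\rm OLS}(\alpha)\ge D^2$. The triangle inequality now gives (4) for all $\theta$. $\square$

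**Proof of Theorem 2, and verification of Assumption 1.**

*Reduction.* Suppose the covariance of $(Y,Z,A)$ lies between $\tau_-^2I$ and $\tau_+^2I$. The density of the data is then bounded below by a multiple of the density under $N(0,\tau_-^2I)$, and above by a multiple of that under $N(0,\tau_+^2I)$. All estimators and events in question are invariant under a common rescaling of the data. We may therefore assume that all entries of the data are independent standard normal.

Almost surely $\mathbf W=[\mathbf Y\ \mathbf Z]$ has rank $m=d+1$. If $q\le d$, then $\mathbf A^\top\mathbf Z$ almost surely has rank $q$, so $J=0$ is attained.

*Geometry for $q>d$.* Put $\Xi=\mathbf W^\top\mathbf W$ and $B=\Xi^{-1/2}\mathbf W^\top P_{\mathbf A}\mathbf W\,\Xi^{-1/2}$. The frame $\mathbf W\Xi^{-1/2}$ is uniformly distributed and independent of $(\Xi,\mathbf A)$. So $B$ is orthogonally invariant and independent of $\Xi$. Its eigenvalues $0<\lambda_1<\dots<\lambda_m<1$ have density proportional to

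$$\prod_i\lambda_i^{(q-m-1)/2}(1-\lambda_i)^{(n-q-m-1)/2}\prod_{i<j}(\lambda_j-\lambda_i) \tag{9}$$

(Muirhead, 1982, Theorem 3.3.4).

For $u=\Xi^{1/2}(1,-\alpha^\top)^\top$ we have $\|u\|=\|\mathbf Y-\mathbf Z\alpha\|$ and $T_n(\alpha)=n\,u^\top Bu/\|u\|^2$. As $\alpha$ varies, $u$ ranges over a hyperplane $\{e^\top u=\rho\}$. Here the unit vector $e$ and the OLS residual norm $\rho$ depend only on $\Xi$.

Let $v$ be a unit eigenvector for $\lambda_1$, and let $x=|e^\top v|$. Then $x$, the eigenvalues and $\Xi$ are independent. Near zero, $x$ has a density bounded above and below by positive constants. As $x>0$ almost surely, $J=n\lambda_1$ is attained. This verifies Assumption 1.

*(a)* In both cases Theorem 1 applies with $t-s\ge1$. Evaluating $F$ at zero shows that the residual norm of the estimator is at most $\sqrt n\,\|\mathbf Y\|$. So the estimator has norm at most $(1+\sqrt n)M$, where

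$$M=\|\mathbf Y\|\sqrt{\operatorname{tr}\{(\mathbf Z^\top\mathbf Z)^{-1}\}}.$$

Each diagonal entry of $(\mathbf Z^\top\mathbf Z)^{-1}$ has the law of $1/\chi^2_{n-d+1}$, and $\mathbf Y$ is independent of $\mathbf Z$. Hence $E[M^k]<\infty$ for $k<n-d+1$.

*(b)* Put $c=Q/n$ and $y=c-\lambda_1$, so that $J<Q$ means $y>0$. On this event the residual norm of $\hat\alpha(Q)$ is $\rho/H$, where

$$H=\max\{e^\top u:\|u\|=1,\ u^\top Bu\le c\}.$$

Taking $u=\pm v$ gives $H\ge x$. Evaluating $F$ at $\hat\alpha_{\rm OLS}$, with $s=J$, gives $H^2\ge y$. By (9), $y$ has a bounded density near zero. Hence, for all $\delta>0$,

$$\Pr(y>0,\,H\le\delta\mid\Xi)\le\Pr(x\le\delta)\Pr(0<y\le\delta^2)\le C\delta^3.$$

Also $\|\hat\alpha(Q)\|\le2M/H$, where $M$ depends only on $\Xi$. Since $n-d+1\ge4$, we have $E[M^3]<\infty$, and the upper bound follows.

For the lower bound, put $c'=(1+c)/2$. If $\lambda_2\ge c'$, the component of any feasible $u$ orthogonal to $v$ has squared norm at most $y/(c'-c)$. So $H\le x+\sqrt{y/(c'-c)}$. By (9), the event $\{x\le\delta,\ 0<y\le\delta^2,\ \lambda_2\ge c'\}$ has probability at least a constant times $\delta^3$ for small $\delta$. It is independent of $\Xi$.

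Restrict $\Xi$ to a compact set of positive definite matrices that has positive probability. Since $\|\mathbf Z\hat\alpha(Q)\|\ge\rho/H-\|\mathbf Y\|$, on the intersection of these events $\|\hat\alpha(Q)\|$ is at least a constant times $1/\delta$ for small $\delta$. $\square$

## Appendix B: Auxiliary Lemmas

From now on, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_{L^k}$ is the $L^k$ norm of a random variable. We use four standard facts.

- **(F1)** For an $N\times k$ standard normal matrix $G$, $\Pr\big(\sup_{\|b\|=1}\big|\|Gb\|-\sqrt N\big|>\sqrt k+t\big)\le2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F2)** $\Pr(\chi_q^2>q+2\sqrt{qx}+2x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
- **(F3)** If $w$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(w_1\ge t)\le e^{-dt^2/2}$ for $t\ge0$ (Ball, 1997, Lemma 2.2).
- **(F4)** For probability measures $\mathbb P_0,\mathbb P_1$ and an event $\mathcal G$, the data processing inequality gives $\mathbb P_1(\mathcal G)\le(\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2)/\log(1/\mathbb P_0(\mathcal G))$.

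In this appendix, $W$ denotes $(Y,Z)$ transformed linearly to have covariance $I_m$, with $m=d+1$, and $\mathbf W$ is its data matrix. We may also take $E[AA^\top]=I_q$.

**Lemma 1 (Uniform behavior of the test statistic).** *Let $\eta=l_{\rm IV}/l_{\rm OLS}$. There is a random variable $g\ge1$ with $\|g\|_{L^4}\le C\sqrt d$ such that*

$$\sup_\alpha\Big|\sqrt{T_n(\alpha)}-\sqrt{q+(n-q)\eta(\alpha)}\Big|\le g.$$

**Proof.** Put $\Pi=E[AW^\top]$ and $\Omega=I-\Pi^\top\Pi$. Then $\mathbf W=\mathbf A\Pi+\mathbf G\Omega^{1/2}$, with $\mathbf G$ standard normal and independent of $\mathbf A$. Let $g_0$ be the largest of

$$\sup_b\big|\|\mathbf Wb\|-\sqrt n\big|,\qquad\sup_a\big|\|\mathbf Aa\|-\sqrt n\big|,\qquad\sup_b\big|\|P_{\mathbf A}\mathbf Gb\|-\sqrt q\big|,\qquad\|P_{\mathbf A\Pi}\mathbf G\|_{\rm op}.$$

Here $b$ ranges over unit vectors in $\mathbb R^m$, and $a$ over unit vectors in the range of $\Pi$, which has dimension at most $m$. Apply (F1), conditionally on $\mathbf A$ for the last two terms. This gives $\Pr(g_0>2\sqrt m+t)\le8e^{-t^2/2}$.

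Given $\alpha$, the residual $Y-Z^\top\alpha$ is a multiple of $W^\top b$ for a unit vector $b$, and $\eta=\|\Pi b\|^2$. Put $z_1=\|\mathbf A\Pi b\|$ and $z_2=\|P_{\mathbf A}\mathbf G\Omega^{1/2}b\|$. Then

$$|z_1-\sqrt{n\eta}|\le g_0\sqrt\eta,\qquad|z_2-\sqrt{q(1-\eta)}|\le g_0\sqrt{1-\eta}.$$

So $z=\sqrt{z_1^2+z_2^2}$ is within $g_0$ of $\sqrt{q+(n-q)\eta}$. The cross term in $\|P_{\mathbf A}\mathbf Wb\|^2$ has absolute value at most $2z_1g_0$, so $\|P_{\mathbf A}\mathbf Wb\|$ is within $2g_0$ of $z$. Finally,

$$\Big|\sqrt{T_n(\alpha)}-\|P_{\mathbf A}\mathbf Wb\|\Big|=\frac{\|P_{\mathbf A}\mathbf Wb\|}{\|\mathbf Wb\|}\,\big|\sqrt n-\|\mathbf Wb\|\big|\le g_0.$$

Take $g=1+4g_0$. $\square$

**Lemma 2.** *Let $\nu$ be the ratio of the largest to the smallest eigenvalue of $\mathbf W^\top\mathbf W$. Let $T_0=T_n(\alpha_0)$ and $\zeta=(T_0-Q)_+/\sqrt q$. If $n\ge C(d+q)$, then*

$$\|\nu-1\|_{L^4}\le C\sqrt{d/n},\qquad\|\zeta\|_{L^4}\le C,\qquad E[\nu\zeta]\le Cp_{\min}+Ce^{-cn}.$$

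**Proof.** Let $u=\sup_{\|b\|=1}|\|\mathbf Wb\|/\sqrt n-1|$. On $\{u\le1/3\}$ we have $\nu\le4$ and $\nu-1\le9u$. By (F1), $\|u\|_{L^4}\le C\sqrt{d/n}$ and $\Pr(u>1/3)\le2e^{-cn}$.

Moreover, $\nu\le\operatorname{tr}(\mathbf W^\top\mathbf W)\operatorname{tr}\{(\mathbf W^\top\mathbf W)^{-1}\}$. The diagonal entries of these matrices have the laws of $\chi^2_n$ and $1/\chi^2_{n-d}$, so $\|\nu\|_{L^8}\le Cm^2$. By Cauchy–Schwarz, $E[\nu^4;\,u>1/3]\le Ce^{-cn}$. This proves the first claim. Since $\zeta\le n$, it also gives $E[\nu\zeta]\le4E[\zeta]+Ce^{-cn}$.

The variable $\|P_{\mathbf A}\mathbf U\|^2/\sigma^2\sim\chi_q^2$ is the product of $T_0$ and $\|\mathbf U\|^2/(n\sigma^2)$. The latter has mean one and is independent of $T_0$. By Jensen's inequality, $E\phi(T_0)\le E\phi(\chi_q^2)$ for convex $\phi$. As $Q\ge q$, this proves the second claim. It also gives $\sqrt q\,E[\zeta]\le E(\chi^2_q-Q)_+$.

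Given $\chi_q^2>Q$, the overshoot $\chi^2_q-Q$ has density proportional to $(1+t/Q)^{q/2-1}e^{-t/2}$ on $t>0$. In likelihood ratio order, this is smaller than the density proportional to $(1+t/q)^{q/2}e^{-t/2}$. The last function lies between $e^{-t^2/(4q)}$ and $e^{-t^2/(4(q+t))}$, so the corresponding mean is at most $C\sqrt q$. Hence $E[\zeta]\le Cp_{\min}$. $\square$

## Appendix C: Proofs of Results in Section 3

**Proof of Theorem 3.** Apply Corollary 1 with $\alpha=\alpha_0$. Since $\bar Q\ge Q$ and $\bar Q-J\ge\sqrt q$, we have $\theta^2-1\le\zeta$. Passing from empirical to population norms in (3) and (4) gives

$$l_{\rm OLS}(\hat\alpha)\le\sigma^2\nu(1+\zeta), \tag{10}$$

$$\|\hat\alpha-\alpha_0\|_\Sigma\le\sqrt\nu\,(1+\min\{\theta,1\})\,D+\sigma\sqrt{\nu\zeta}, \tag{11}$$

where $D=\|\hat\alpha_{\rm OLS}-\alpha_0\|_\Sigma$. Inequality (7) follows from (10) and Lemma 2.

*Proof of (6).* By Gaussian regression theory, $\Sigma^{1/2}(\hat\alpha_{\rm OLS}-\alpha_0)$ is a constant vector of norm $r\sigma$ plus $\sigma\sqrt{1-r^2}\,N(0,I_d)/\chi_{n-d+1}$, with independent numerator and denominator. This gives (5) and $\|D\|_{L^4}\le C\|D\|_{L^2}$.

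By Lemma 1, $\sqrt{T_0}\le\sqrt q+g$ and $\sqrt J\ge\sqrt q-g$. With $\xi=4g\sqrt q+g^2$, it follows that

$$T_0-J\le\xi,\qquad\bar Q-J\ge Q-T_0\ge Q-q-\xi.$$

Distinguishing whether or not $\xi\le(Q-q)/2$, we obtain $\min\{\theta^2,1\}\le2\xi/(Q-q)$. Hence $\|\min\{\theta,1\}\|_{L^4}\le C\sqrt\omega$.

The factor multiplying $D$ in (11) is at most $1+2(\nu-1)+\min\{\theta,1\}$. Take $L^2$ norms in (11), and use Hölder's inequality and Lemma 2. This yields (6) with an additional term $Ce^{-cn}$. That term is absorbed by $C\sqrt{d/n}\sqrt{R_P(\hat\alpha_{\rm OLS})}$, because $R_P(\hat\alpha_{\rm OLS})\ge d/n$.

*Proof of (8).* Since $J\le T_0$, we have $\sqrt{\bar Q}\le\sqrt Q+g+1$. As $T_n(\hat\alpha)\le\bar Q$, Lemma 1 gives

$$(n-q)\,\eta(\hat\alpha)\le Q-q+6g\sqrt Q+9g^2.$$

Multiply this by (10) and take expectations. Lemma 2 and the bound $\|\nu(1+\zeta)\|_{L^2}\le C$ give

$$(n-q)\frac{E\,l_{\rm IV}(\hat\alpha)}{\sigma^2}\le(Q-q)\Big(1+C\sqrt{d/n}+Cp_{\min}\Big)+C\sqrt{Qd}+Cd.$$

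Finally, $(Q-q)\sqrt{d/n}\le\sqrt{Qd}$ because $Q<n$, and $(Q-q)p_{\min}\le E|\chi_q^2-q|\le\sqrt{2q}$. $\square$

**Proof of Theorem 4.** By choosing $C_K$ large, we may assume that $L$ and $n/(d+q)$ exceed any given constants depending on $K$. Note that $L\le\log n$.

*Step 1: upper bounds.* Take $a_K\ge1$. Then $\omega\le\sqrt{d/x}\le a_K^{-1/2}$. By (F2) and (5),

$$p_{\min}\le e^{-a_K}\big(\varepsilon+R_P(\hat\alpha_{\rm OLS})\big).$$

Square (6), using $(y+z)^2\le K^{1/2}y^2+(1-K^{-1/2})^{-1}z^2$. Choosing first $a_K$ and then $C_K$ large shows that $\hat\alpha$ is $(K,\varepsilon)$-safe and that $Q<n$. Since $\sqrt{Qd}\le\sqrt{qd}+(Q-q)+d$, inequality (8) gives the upper bound in (a).

If $L/(d+q)\to\infty$, then $Q-q\sim2L$, $\sqrt{Qd}+d=o(L)$ and $q/n\to0$. This gives the upper bound in (b).

For the remaining steps, let $\tilde\alpha$ be $(K,\varepsilon)$-safe and put $\ell=L-\log(2K+1)$. By (5),

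$$R_P(\tilde\alpha)\le e^{-\ell}\ \text{ if } r=0,\qquad R_P(\tilde\alpha)\le K+1\ \text{ for all }P. \tag{12}$$

*Step 2: the term $2L$.* Let $A$, $V$, $N$ and $Z_2,\dots,Z_d$ be independent standard normal. For $\gamma\in(0,1)$, put $Z_1=\sqrt\gamma A_1+\sqrt{1-\gamma}\,V$. For $\beta>0$, consider the two models

$$P_0:\ Y=N,\ \ \alpha_0=0,\qquad\qquad P_1:\ Y=\beta\sqrt\gamma A_1+N,\ \ \alpha_0=(\beta,0,\dots,0).$$

The model $P_0$ is unconfounded, so $E_0[\tilde\alpha_1^2]\le e^{-\ell}$. Write $a^2=n\beta^2\gamma$. Under $P_1$,

$$\sigma^2\le1+\beta^2,\qquad n\,l_{\rm IV}(\alpha)=a^2(1-\alpha_1/\beta)^2. \tag{13}$$

Take $\beta=\ell^{-1/2}$ and $a^2=2(\ell-\ell^{2/3})$, so that $\gamma\le2(\log n)^2/n<1$. The event $\mathcal G=\{|\tilde\alpha_1|>1/\ell\}$ has $P_0(\mathcal G)\le\ell^2e^{-\ell}$.

Under $P_1$, the log-likelihood ratio of the sample has mean $a^2/2$ and variance $a^2+a^4/(2n)\le4\ell$. Split according to whether it exceeds $\ell-3\log\ell$, and use Chebyshev's inequality:

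$$P_1(\mathcal G)\le e^{\ell-3\log\ell}P_0(\mathcal G)+\frac{4\ell}{(\ell^{2/3}-3\log\ell)^2}\le C\ell^{-1/3}.$$

By (13), $S(\tilde\alpha)\ge2\ell(1-C\ell^{-1/3})$. This completes (b), and it gives $S(\tilde\alpha)\ge L$ in (a).

*Step 3: linear estimators.* Use the same two models with $\beta=1$ and $a^2=e^\ell/4$, so that $\gamma\le1/4$. Write $\tilde\alpha_1=k^\top\mathbf Y$ with $k=k(\mathbf Z,\mathbf A)$. The law of $k$ is the same in both models, and $E\|k\|^2=E_0[\tilde\alpha_1^2]\le e^{-\ell}$.

Let $\mathbf A_1$ be the first column of $\mathbf A$. By Cauchy–Schwarz,

$$|E_1[\tilde\alpha_1]|=\frac a{\sqrt n}\,\big|E[k^\top\mathbf A_1]\big|\le\frac12.$$

By (13), $S(\tilde\alpha)\ge a^2/8=e^\ell/32$. This proves (c).

The last two steps use models of the form

$$(Y,Z^\top)^\top=n^{-1/2}\,\Theta^\top A+N,\qquad A\sim N(0,I_q),\quad N\sim N(0,I_{d+1}),$$

with $A$ and $N$ independent. Write $b(\alpha)=(1,-\alpha^\top)^\top$. If $\Theta\,b(\alpha_0)=0$, this is a model with

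$$\sigma^2=1+\|\alpha_0\|^2,\qquad\Sigma\succeq I,\qquad n\,l_{\rm IV}(\alpha)=\|\Theta\,b(\alpha)\|^2.$$

Let $w$ be uniform on the unit sphere of $\mathbb R^d$.

*Step 4: the term $\sqrt{q(d+L)}$.* Fix $\tau\in(0,1]$. Given $\alpha_0$, put $v=b(\alpha_0)/\|b(\alpha_0)\|$ and draw the rows of $\Theta$ independently from $N(0,\tau(I-vv^\top))$. Let $\mathbb P_1$ be the joint law of $w$ and the data when $\alpha_0=w$. Let $\mathbb P_0$ be their joint law when $\alpha_0=0$, in which case $w$ is independent of the data.

Condition on $\mathbf A$, and let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\mathbf A^\top\mathbf A/n$. Rotate the rows of $[\mathbf Y\ \mathbf Z]$ and of $\Theta$ according to the singular value decomposition of $\mathbf A$. This changes neither the prior nor $\|\Theta b\|$. The data become independent rows $\sqrt{\lambda_j}\,\Theta_j+N_j$ for $j\le q$, together with pure noise.

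Row $j$ is centered Gaussian with covariance $I+\tau\lambda_j(I-vv^\top)$. The two vectors $v$ belonging to $\alpha_0=w$ and $\alpha_0=0$ have squared inner product $1/2$. So row $j$ contributes $(\tau\lambda_j)^2/(4(1+\tau\lambda_j))$ to the divergence. Since $E\sum_j\lambda_j^2=q(1+(q+1)/n)\le2q$,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tau^2q/2.$$

Let $\mathcal G=\{w^\top\tilde\alpha\ge\frac12\max(1,\|\tilde\alpha\|)\}$. The models with $\alpha_0=0$ are unconfounded. By (12), Markov's inequality and (F3),

$$\mathbb P_0(\mathcal G)\le4e^{-\ell}e^{-d/8}=:e^{-\Lambda}.$$

Take $\tau=\min\{1,\sqrt{\Lambda/(2q)}\}$. Then (F4) gives $\mathbb P_1(\mathcal G)\le1/2$.

Now work under $\mathbb P_1$. With $t=w^\top\tilde\alpha$,

$$\|(I-vv^\top)\,b(\tilde\alpha)\|^2=\|\tilde\alpha\|^2-t^2+(1-t)^2/2.$$

Outside $\mathcal G$, either $t<1/2$ or $\|\tilde\alpha\|>2t\ge1$. In both cases this quantity is at least $1/8$.

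Given $w$ and the data, $\Theta_j$ has covariance $\frac{\tau}{1+\tau\lambda_j}(I-vv^\top)$. Let $\bar\lambda$ be the average of the $\lambda_j$. Outside $\mathcal G$, Jensen's inequality gives

$$E\big[\|\Theta\,b(\tilde\alpha)\|^2\mid w,\text{data}\big]\ge\frac18\sum_j\frac\tau{1+\tau\lambda_j}\ge\frac{q\tau}{8(1+\bar\lambda)}.$$

Since $E[\bar\lambda]=1$, the event $\mathcal G^c\cap\{\bar\lambda\le4\}$ has probability at least $1/4$. As $\sigma^2=2$,

$$S(\tilde\alpha)\ge q\tau/320\ge c\min\Big\{q,\sqrt{q(d+L)}\Big\}.$$

*Step 5: the term $d$.* Let the first row of $\Theta$ be $a(1,w^\top)$ and the other rows be zero, with $\alpha_0=w$. Call the joint law of $w$ and the data $\mathbb P_1$. Let $\mathbb P_0$ be the reference law in which the first row is $(a,0,\dots,0)$, so that $w$ is independent of the data. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=a^2/2$.

Put $\rho=1+\sqrt{8(K+1)}$. By (12) and Markov's inequality, $\mathbb P_1(\|\tilde\alpha\|>\rho)\le1/4$. By (F3), the event $\mathcal G=\{w^\top\tilde\alpha\ge1/2,\ \|\tilde\alpha\|\le\rho\}$ has $\mathbb P_0(\mathcal G)\le e^{-d/(8\rho^2)}$.

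Suppose $d\ge32\rho^2$, and take $a^2=d/(16\rho^2)$. Then (F4) gives $\mathbb P_1(\mathcal G)\le1/2$, so $w^\top\tilde\alpha<1/2$ with probability at least $1/4$. Since $n\,l_{\rm IV}(\tilde\alpha)=a^2(1-w^\top\tilde\alpha)^2$, we get $S(\tilde\alpha)\ge a^2/32\ge c_Kd$. For $d<32\rho^2$, the same conclusion follows from Step 2.

Steps 2 and 5 give $S(\tilde\alpha)\ge c_K(d+L)$. If $d+L\ge q$, this is already the order claimed in (a). Otherwise Step 4 supplies the remaining term. $\square$

**Proof of Corollary 2.** We have $Q\to\infty$, and $Q\le(2+o(1))\log n$ by (F2). Part (a) follows from (6), (8) and $R_P(\hat\alpha_{\rm OLS})\ge d/n$. Part (b) is Theorem 4(b) with $\varepsilon=0$.

For (c), the same law with $\alpha_0$ replaced by $\alpha^*$ is again a model. Put $\delta=\hat\alpha-\alpha^*$ and $\psi=E[Z(Y-Z^\top\alpha^*)]$. By optimality of $\alpha^*$, the vector $\psi$ is orthogonal to the kernel of $\Gamma$. So $|\psi^\top\delta|\le C_P\|\delta\|_\Gamma$ for a constant $C_P$. Therefore

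$$E\|\delta\|_\Sigma^2\le E\,l_{\rm OLS}(\hat\alpha)-l_{\rm OLS}(\alpha^*)+2C_P\sqrt{E\,l_{\rm IV}(\hat\alpha)}.$$

By (7) and (8), the limit superior of the right-hand side is at most zero. $\square$
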